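# False alarm exponents of robust estimators of scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maronna's and Tyler's estimators of scatter are studied for $n$ samples of pure impulsive noise in dimension $N$, with $N/n\to c$. In this regime, an eigenvalue beyond an explicit threshold is known to reveal a source. We determine the exponential rate of the probability that noise alone produces such an eigenvalue, at every level $x$ and for every amplitude law of unbounded support on $(0,\infty)$. For sufficiently robust estimators, the rate agrees near the spectrum with that of the usual random matrix equivalent. Further out, finitely many samples cooperate to imitate a source, and the rate grows like $\log x$ instead of $x$. Up to a factor $e^{O(N)}$, uniform in $x$, the probability is $x^{-N\lfloor 1/(c\phi_\infty)\rfloor}$, where $\phi_\infty$ is the saturation level of the estimator. For Tyler's estimator, the departure from the Wishart rate is a first order phase transition.

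## 1. Introduction

When the dimension $N$ of the data is comparable to their number $n$, a standard way to detect a source is to compare the largest sample eigenvalue with a threshold. Such tests are assessed through the exponential rates of their error probabilities (Bianchi et al., 2011). The false alarm rate is known for white Gaussian noise (Majumdar and Vergassola, 2009) and for Gaussian samples with unequal bounded variances (Maillard, 2021; Husson and McKenna, 2024). In both cases it grows linearly with the threshold.

Under impulsive noise, the sample covariance matrix is replaced by a robust estimator of scatter $\hat C_N$ (Maronna, 1976; Tyler, 1987). Couillet, Pascal and Silverstein (2015) showed that $\|\hat C_N-\hat S_N\|\to0$ for a Gaussian matrix $\hat S_N$ of the type just mentioned. Couillet (2015) deduced that the noise eigenvalues are asymptotically confined below an explicit value $S^+$, however large the impulses. An eigenvalue beyond $S^+$ can therefore be attributed to the population rather than to a few samples. This raises a natural question: *how unlikely is it that this attribution is wrong, and can a few samples be responsible when it is?*

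The available results do not answer it. The equivalence with $\hat S_N$ says nothing about exponentially rare events. The inequalities of Zhang, Cheng and Singer (2016), Louart and Couillet (2022) and Romanov, Kur and Nadler (2023) are upper bounds for small deviations, with unspecified constants in the exponent. To our knowledge, no exact large deviation rate has been published for these estimators when $N$ is proportional to $n$.

We obtain the rate in Theorem 1, for the model of Section 2. Theorem 2 then shows that, for sufficiently robust estimators, $\hat S_N$ predicts it exactly near the spectrum. At high thresholds that prediction has the wrong order of growth, because a false alarm is produced much more cheaply by $\lfloor 1/(c\phi_\infty)\rfloor+1$ nearly aligned impulses. Corollary 1 describes the transition for Tyler's estimator. Concluding remarks are in Section 4 and proofs in Section 5.

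Two related phenomena are known. M-estimators are sensitive to deliberately aligned outliers (Dümbgen and Tyler, 2005; Morales-Jimenez, Couillet and McKay, 2015). Localized and delocalized deviations also compete in sub-Gaussian Wigner matrices (Augeri, Guionnet and Husson, 2021; Cook, Ducatez and Guionnet, 2023). There the competition comes from the law of the entries, whereas here it comes from the estimator.

*Notations:* Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\dots$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the Hermitian order. The least of the $\min(p,q)$ singular values of a $p\times q$ matrix is $s_{\min}$. The columns of $Y$ indexed by $H$ form $Y_H$, and $Y_{FF}$ is a principal submatrix. We write $x_+=\max(x,0)$.

## 2. Model and Motivation

We observe $y_i=\sqrt{\tau_i}\,w_i\in\mathbb C^N$, $1\le i\le n$. This is the model of Couillet (2015) in the absence of sources.

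**Assumption 1.**

1. The $w_i$ are independent and uniform on the sphere of radius $\sqrt N$, and $c_n=N/n\to c\in(0,1)$.
2. The $\tau_i>0$ are deterministic and may depend on $n$. Their empirical measure converges weakly to a probability measure $\nu$ on $(0,\infty)$.
3. The number of $\tau_i$ exceeding $\sup{\rm Supp}(\nu)$ stays bounded.

No moment or tail condition is imposed, and Item 3 is void if $\nu$ has unbounded support. For random $\tau_i$ independent of the $w_i$, our probabilities are conditional on the $\tau_i$.

The estimator is the positive definite solution of
$$\hat C_N=\frac1n\sum_{i=1}^n u\Big(\frac1N y_i^*\hat C_N^{-1}y_i\Big)y_iy_i^*,\tag{1}$$
and its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_N$. Put $\phi(t)=tu(t)$.

**Assumption 2.** One of the following holds.

- **(M)** The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $\phi$ increases strictly to a limit $\phi_\infty\in(1,1/c)$.
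- **(T)** $u(t)=1/t$, $\phi_\infty=1$, and $\operatorname{tr}\hat C_N=N$. The $\tau_i$ then cancel from (1), and we set them equal to $1$.

Almost surely the solution exists and is unique for large $n$ (Tyler, 1987; Kent and Tyler, 1991; Couillet, 2015). Two constants will govern the results:
$$\theta=c\phi_\infty\in(0,1),\qquad \kappa=\lfloor1/\theta\rfloor .$$
We say that *there are $m$ impulses* if the $m$-th largest $\tau_i$ tends to infinity. This holds for every $m$ if $\nu$ has unbounded support. By convention it also holds for every $m$ in case (T).

We now recall the equivalent matrix. Let $g(t)=t/(1-c\phi(t))$ and $v=u\circ g^{-1}$. Then $v$ is non-increasing and $tv(t)$ is non-decreasing. In case (M), let $\gamma$ solve $\int\phi(g^{-1}(\tau\gamma))\,\nu(d\tau)=1$. In case (T), let $\gamma=1/(1-c)$. Set
$$b(\tau)=\tau v(\tau\gamma),\qquad b_i=b(\tau_i),\qquad z_0=\frac1{c\gamma},\qquad b_\infty=\sup_\tau b(\tau)=\frac{\theta z_0}{1-\theta}.$$
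Let $\rho$ be the image of $\nu$ under $b(\cdot)$, and let $\bar b=\max{\rm Supp}(\rho)\le b_\infty$. In case (T), $\rho=\delta_1$ and $b_\infty=1$. The definition of $\gamma$ gives
$$\int\frac b{z_0+b}\,\rho(db)=c.\tag{2}$$

The equivalent matrix is $\hat S_N=G\operatorname{diag}(b_i)G^*$, where $G$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries. Couillet's threshold is $S^+=b_\infty(1+\sqrt c)^2$. Define
$$\Lambda(t)=\frac ct+\int\frac{b\,\rho(db)}{1-tb},\qquad \Phi(t,x)=\int_0^t\big(x-\Lambda(s)\big)_+ds,\qquad I(x)=\Phi(1/\bar b,x).\tag{3}$$
The right edge of the limiting spectrum is $S_\mu^+=\inf_{0<t<1/\bar b}\Lambda(t)$. If $\max_ib_i\to\bar b$, then
$$P(\lambda_1(\hat S_N)\ge x)=e^{-nI(x)+o(n)}$$
by the theorem of Husson and McKenna, recalled in Lemma 4. Thus $I$ is the natural guess for the false alarm exponent of $\hat C_N$. It satisfies $I(x)\sim x/\bar b$ as $x\to\infty$.

## 3. Main Results

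### 3.1. The false alarm exponent

For $z>0$, let
$$f(z)=c\log\frac z{z_0}+\int\log\frac{1+b/z}{1+b/z_0}\,\rho(db).\tag{4}$$
The function $zf'(z)=c-\int b(z+b)^{-1}\rho(db)$ increases from $c-1$ to $c$ and vanishes at $z_0$. So $f$ is nonnegative, vanishes only at $z_0$, and tends to infinity at $0$ and $\infty$.

For a $k\times k$ matrix $Z\succ0$, let $D(Z)=\operatorname{diag}(d_1,\dots,d_k)\succ0$ be the unique solution (Lemma 2) of
$$d_i\big[(Z+D)^{-1}\big]_{ii}=\theta,\qquad1\le i\le k.\tag{5}$$
For $a\in\mathbb C^k\setminus\{0\}$, define the increasing function
$$h_{Z,a}(b)=b\,\frac{a^*(Z+bI_k)^{-1}a}{a^*(Z+D(Z))^{-1}a}.\tag{6}$$
For a continuous non-decreasing $h\ge0$ with $h(\bar b)>0$, let
$$\begin{aligned}\Psi_h(t,x)&=\sup_{0\le s<(1-t\bar b)/h(\bar b)}\Big\{sx+\int\log\Big(1-\frac{s\,h(b)}{1-tb}\Big)\rho(db)\Big\},\\ I_h(x)&=\inf_{0<t<1/\bar b}\big\{\Phi(t,x)+\Psi_h(t,x)\big\}.\end{aligned}\tag{7}$$
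Finally, with $Z$ ranging over the positive definite $k\times k$ matrices, set
$$J_k(x)=\inf_{Z,a}\big\{\operatorname{tr}f(Z)+I_{h_{Z,a}}(x)\big\},\qquad J(x)=\inf_{k\ge1}J_k(x).\tag{8}$$

**Theorem 1 (False alarm exponent).** *Let Assumptions 1 and 2 hold and let $x>0$. If $\nu$ has unbounded support, or in case (T),*
$$\lim_n\frac1n\log P(\hat\lambda_1\ge x)=-J(x).$$
*In general, the upper limit is at most $-J(x)$. If there are $m$ impulses, the lower limit is at least $-J_m(x)$, and $J_m(x)\downarrow J(x)$ as $m\to\infty$.*

For bounded $\nu$, therefore, $J$ is the exact worst case exponent over finite numbers of outlying amplitudes.

Formula (8) can be read as follows. Single out $k$ impulses, and let $Z^{-1}$ be their Gram matrix after whitening by the scatter of the other samples. Typically $Z\simeq z_0I_k$, and any other value costs $\operatorname{tr}f(Z)$. The estimator responds by giving these samples the weights $D(Z)$. The spectrum is then that of a spiked model in which a sample of variance $b$ has variance $h_{Z,a}(b)$ in one direction. In this way $k$ samples imitate a perturbation of the population. The term $I_h$ is the remaining cost of pushing the largest eigenvalue up to $x$.

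**Theorem 2 (Low and high thresholds).** *Under Assumptions 1 and 2, $J$ is continuous and non-decreasing, and $J\le I$. Moreover:*

**0. Positivity.** *$J(x)>0$ for $x>\inf_{0<t<1/b_\infty}\Lambda(t)$, and in particular for $x>S^+$.*

**1. Low thresholds.** *Suppose that $\int b^2(b_\infty-b)^{-2}\rho(db)>c$, which holds for every $\nu$ if $\phi_\infty<1/\sqrt c$. Then $J=I$ on $(0,S_\mu^++\delta]$ for some $\delta>0$.*

**2. High thresholds.** *There is $K=K(c,u,\nu)$ such that*
$$|J(x)-c\kappa\log x|\le K\qquad\text{for all }x\ge1.$$
*If there are $\kappa+1$ impulses, the same bound holds for every limit point of $-\frac1n\log P(\hat\lambda_1\ge x)$.*

**3. Too few impulses.** *In case (M), suppose that $j\theta<1$ and that the $(j+1)$-th largest $\tau_i$ stays bounded. Then $\limsup_n\frac1n\log P(\hat\lambda_1\ge x)\le K'-x/K'$ for some $K'>0$ and all $x>0$.*

### 3.2. Application to threshold setting

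To reach a false alarm probability $e^{-\alpha n}$ with $\alpha$ large, the equivalent matrix suggests a threshold close to $\bar b\alpha$. Under unbounded amplitudes, Item 2 shows that the threshold must be of order $e^{\alpha/(c\kappa)}$. Note also that the customary hypothesis $c\phi_\infty<1$ forces $\kappa\ge1$.

The simulations of Couillet (2015) use $c=0.2$ and $\phi_\infty=1.2$, so that $\kappa=4$. Item 1 applies, and calibration through $\hat S_N$ has the correct exponent at low thresholds. Against a bounded background, four arbitrarily large impulses leave the exponent at least linear in $x$, and a fifth makes it logarithmic.

For Tyler's estimator the formula simplifies and the transition can be described.

**Corollary 1 (Tyler's estimator).** *In case (T), let $\sigma(Z)$ be the larger of $1$ and the top eigenvalue of $(Z+I_k)^{-1}(Z+D(Z))$. Then*
$$J(x)=\inf_{k,Z}\Big\{\operatorname{tr}f(Z)+\int_0^{1/\sigma(Z)}\Big(x-\frac1t-\frac c{1-t}\Big)_+dt\Big\},$$
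*where $f(z)=\log(1+z)-(1-c)\log z+c\log c+(1-c)\log(1-c)$.*

*There is a finite $x_*>(1+\sqrt c)^2$ such that $J$ equals the Wishart exponent $I$ on $(0,x_*]$ and $J<I$ on $(x_*,\infty)$. The function $I-J$ is convex, and its right derivative at $x_*$ is positive. In particular, $J$ is not differentiable at $x_*$.*

## 4. Concluding Remarks

The separation between sample and population perturbations, which holds almost surely, fails on events of exponentially small probability. Theorem 1 gives the cost of this failure, and the integer $\kappa$ determines its growth.

Several questions remain open. We have not solved (8) in closed form, nor found the optimal $k$ as a function of $x$. For bounded $\nu$ and a fixed number $m$ of impulses, we only place the exponent between $J$ and $J_m$. The exponent of missed detection is not addressed.

## 5. Proof of the main results

### 5.1. Notations

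All estimates are for $n$ large. Let $Nr_1,\dots,Nr_n$ be independent Gamma$(N,1)$ variables, independent of the $w_i$. Put $W_i=w_i/\sqrt n$ and $G_i=\sqrt{r_i}\,W_i$. These are the columns of $W$ and $G$, and $G$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries. For weights $d\in[0,\infty)^n$, define
$$C(d)=\sum_jd_jG_jG_j^*,\qquad\ell_i(d)=d_i\,G_i^*C(d)^{-1}G_i .$$
We call $\ell_i(d)$ the leverage of sample $i$.

Let $\chi_i=\frac1Nw_i^*\hat C_N^{-1}w_i\in[1/\hat\lambda_1,1/\hat\lambda_N]$. Set $\hat b_i=\tau_iu(\tau_i\chi_i)$, $\hat d_i=\hat b_i/r_i$ and $\theta_n=c_n\phi_\infty$. Then
$$\hat C_N=\sum_i\hat b_iW_iW_i^*=C(\hat d),\qquad\ell_i(\hat d)=c_n\phi(\tau_i\chi_i)\le\theta_n,\qquad\sum_i\ell_i(\hat d)=N.\tag{9}$$
By the Cauchy–Schwarz inequality, for every $q\in\mathbb C^N$,
$$\hat b_i|q^*W_i|^2\le\theta_n\,q^*\hat C_Nq.\tag{10}$$

We use two standard facts. The first is concentration for Gaussian measures and products of spheres (Ledoux, 2001). There is $c_0>0$ such that, for $Y\in\{G,W\}$ and any set $\mathcal T$ with $P(Y\in\mathcal T)\ge\frac12$,
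$$P\big({\rm dist}_F(Y,\mathcal T)\ge t\big)\le2e^{-c_0nt^2}.\tag{11}$$
In particular, $P(\|Y\|\ge2+t)\le2e^{-c_0nt^2}$.

The second is that, for $\delta>0$, there is a set $\mathcal N$ of at most $K_\delta^k$ unit vectors of $\mathbb C^k$ such that $\|a\|^2\le(1+\delta)\max_{e\in\mathcal N}|e^*a|^2$ for all $a$. Hence, if $S\succeq0$ and $Y$ has $k$ columns,
$$\max_{\|e\|=1}\lambda_1(S+Yee^*Y^*)\le\lambda_1(S+YY^*)\le(1+\delta)\max_{e\in\mathcal N}\lambda_1(S+Yee^*Y^*).\tag{12}$$

### 5.2. Overall proof strategy

At the exponential scale, individual weights $\hat b_i$ may be far from $b_i$. We show in Section 5.3 that only boundedly many are, outside events of arbitrarily high cost. The worst case is when these exceptional samples have the maximal leverage $\theta$, and impulses attain it. This replaces $\hat C_N$ by an explicit but nonlinear finite rank perturbation of $\hat S_N$, introduced in Section 5.4. In Section 5.5, a change of measure that preserves all exponents makes this model conditionally Gaussian, and its exponent is computed. Sections 5.6 to 5.8 conclude.

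### 5.3. The weights at the exponential scale

Fix $\varepsilon_0\in(0,1)$ with $\theta(1+\varepsilon_0)<1-\varepsilon_0$. For $M\ge4$, let $\mathcal A_M$ be the event that, for both $Y=G$ and $Y=W$,
$$\|Y\|^2\le M,\qquad s_{\min}(Y_H)^2\ge1/M\ \text{ for all nonempty }H\text{ with }\big||H|-N\big|\ge\varepsilon_0N.$$

**Lemma 1.** *For each $A>0$ there is $M$ such that $P(\mathcal A_M^c)\le e^{-An}$.*

*Proof.* By (11), we may assume $\|G\|\le K$ for a large $K$. Let $p=\max(|H|,N)$ and $p'=\min(|H|,N)$, and let $Y$ be the $p\times p'$ matrix among $G_H$ and $G_H^*$. The unit sphere of $\mathbb C^{p'}$ has a $\delta/K$-net of at most $(3K/\delta)^{2p'}$ points. If $s_{\min}(Y)\le\delta$, one of them satisfies $\|Yq\|\le2\delta$. For a given $q$, this has probability at most $(4n\delta^2)^p/p!\le(4e\delta^2/c_n)^p$. Summing over $q$ and $H$ gives at most $K_1^n\delta^{2\varepsilon_0N}$, with $K_1$ independent of $\delta$. Taking $\delta$ small settles the case of $G$.

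The case of $W$ follows, because $\{\max_i|r_i-1|\le\frac12\}$ is independent of $W$ and has probability at least $\frac12$. ∎

Fix $b_->0$ with $\rho((b_-,\infty))>(1+\varepsilon_0)c$. Suppose nonnegative weights $\beta_j$ have empirical measure tending to $\rho$. Then on $\mathcal A_M$, even after the deletion of boundedly many terms,
$$\sum_j\beta_jY_jY_j^*\succeq\frac{b_-}MI_N,\qquad Y\in\{G,W\}.\tag{13}$$

**Proposition 1.** *For each $A>0$ there is $M$ with the following property. For each $\varepsilon>0$ there is an integer $k$ such that the following event $\mathcal E(A,\varepsilon)$ has probability at least $1-e^{-An}$:*

*(a) $\mathcal A_M$ holds;*

*(b) $M^{-1}I_N\preceq\hat C_N\preceq MI_N$ and $\max_i\hat b_i\le M$;*

*(c) $\hat b_i$ and $\hat d_i$ lie in $[e^{-\varepsilon}b_i,e^\varepsilon b_i]$ for all but at most $k$ indices, called exceptional.*

*Proof.* Take $M$ from Lemma 1 applied to $A+1$.

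*Step 1: $\mathcal A_M$ implies (b) with a larger constant.* Relabel so that $\hat b_1\ge\dots\ge\hat b_n$. Let $p=\lfloor(1-\varepsilon_0)N\rfloor$ and $p'=\lceil(1+\varepsilon_0)N\rceil$.

Let $q$ be a unit vector in the span of $W_1,\dots,W_p$ that is orthogonal to $W_2,\dots,W_p$. Then $|q^*W_1|^2\ge1/M$ and $q^*\hat C_Nq\le\hat b_1|q^*W_1|^2+M\hat b_p$. By (10), $\hat b_p\ge(1-\theta_n)\hat b_1/M^2$. Therefore
$$\hat\lambda_p\ge\hat b_p/M\ge(1-\theta_n)\hat b_1/M^3 .$$
Let $\Pi$ project onto the top $p$ eigenvectors of $\hat C_N$. By (9),
$$p=\sum_i\hat b_iW_i^*\Pi\hat C_N^{-1}W_i\le p'\theta_n+pM\hat b_{p'}/\hat\lambda_p .$$
Since $\lim p'\theta_n/p<1$, the ratio $\hat b_{p'}/\hat b_1$ is bounded below. Also $\hat\lambda_N\ge\hat b_{p'}/M$ and $\hat\lambda_1\le M\hat b_1$. So $\hat\lambda_1$, $\hat\lambda_N$ and $\hat b_1$ agree up to constant factors.

It remains to fix the scale. In case (T), $\hat\lambda_N\le1\le\hat\lambda_1$. In case (M), (9) gives
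$$\frac1n\sum_i\phi(\tau_i/\hat\lambda_1)\le1\le\frac1n\sum_i\phi(\tau_i/\hat\lambda_N).$$
As $s\mapsto\int\phi(\tau/s)\nu(d\tau)$ decreases from $\phi_\infty>1$ to $0$, this bounds $\hat\lambda_1$ below and $\hat\lambda_N$ above. We enlarge $M$ so that (a) and (b) hold with probability at least $1-e^{-(A+1)n}$.

*Step 2: an estimate uniform over all weights.* Fix $\delta,\zeta>0$. For $\beta\in[0,M]^n$, set
$$R=\Big(\sum_j\beta_jW_jW_j^*+\zeta I_N\Big)^{-1},\qquad\omega_i(\beta,W)=\frac{c_n}{W_i^*RW_i}-c_n\beta_i .$$
Let $R_{(i)}$ be $R$ with the $i$-th term removed. The Sherman–Morrison formula gives $1/\omega_i=\frac1Nw_i^*R_{(i)}w_i$. We have $(M^2+\zeta)^{-1}I_N\preceq R,R_{(i)}\preceq\zeta^{-1}I_N$ when $\|W\|^2\le M$, and always $|\operatorname{tr}R_{(i)}-\operatorname{tr}R|\le1/\zeta$. Concentration in $w_i$ therefore shows that
$$\mathcal T_\beta=\Big\{W:\ \|W\|^2\le M,\ \max_{i,j}|\omega_i-\omega_j|\le\delta\Big\}$$
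has probability at least $\frac12$, uniformly in $\beta$.

The grid $(\zeta\mathbb Z\cap[0,M])^n$ has $e^{O(n)}$ points. By (11), there is a constant $t$ such that, with probability at least $1-e^{-(A+1)n}$, the matrix $W$ is within Frobenius distance $t$ of $\mathcal T_\beta$ for every $\beta$ in the grid.

By the resolvent identity, $W\mapsto(\omega_i)_i$ is Lipschitz on $\{\|W\|^2\le M\}$, from the Frobenius to the Euclidean norm. Its constant $K$ does not depend on $n$ or $\beta$. So, for each grid point, all but $K^2t^2/\delta^2$ of the $\omega_i(\beta,W)$ lie in an interval of length $3\delta$.

*Step 3: identification.* Let
$$\hat\omega_i=1/\chi_i-c\hat b_i=\tau_i/g(\tau_i\chi_i)\ge(1-\theta)/M,$$
so that $\hat b_i=\tau_iv(\tau_i/\hat\omega_i)$. Let $\beta$ be $\hat b$ rounded down to the grid. Then $\|R^{-1}-\hat C_N\|\le(M+1)\zeta$. By (b), $|\hat\omega_i-\omega_i(\beta,W)|\le\delta$ for all $i$, if $\zeta$ is small in terms of $\delta$ and $M$. Taking $\delta$ small, we find a random $\hat\gamma>0$ such that $|\log(\hat\gamma\hat\omega_i)|\le\varepsilon/6$ for all but boundedly many $i$.

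We claim that $|\log(\hat\gamma/\gamma)|\le\varepsilon/3$. In case (M), (9) reads $\frac1n\sum_i\phi(g^{-1}(\tau_i/\hat\omega_i))=1$. If $\hat\gamma>\gamma e^{\varepsilon/3}$, the left side is at least $\int\phi(g^{-1}(\tau\gamma e^{\varepsilon/6}))\nu(d\tau)-o(1)$, which exceeds $1$. The opposite deviation is excluded likewise. In case (T), the claim follows from $\hat b_i=\gamma\hat\omega_i\le M$ and $\frac1n\sum_i\hat b_i=1$.

The monotonicity of $v(t)$ and $tv(t)$ now gives $|\log(\hat b_i/b_i)|\le\varepsilon/2$ for all but boundedly many $i$. Finally, the probability that $k'$ of the $r_i$ satisfy $|\log r_i|>\varepsilon/2$ is at most $n^{k'}e^{-c_\varepsilon k'n}$, with $c_\varepsilon>0$. This is below $e^{-(A+1)n}$ for a large constant $k'$. ∎

### 5.4. Saturated weights and comparison

**Lemma 2.** *Equation (5) has a unique solution, which is continuous in $Z$ and satisfies $\|D(Z)\|\le\frac\theta{1-\theta}\|Z\|$. The functions $J_k$ and $J$ are continuous and non-decreasing, and $J_{k+1}\le J_k\le I$.*

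*Proof.* With $d_i=e^{t_i}$, (5) is the critical point equation of $\log\det(Z+D)-\theta\sum_it_i$. Zhang, Cheng and Singer (2016) use a similar potential for Tyler's weights. Since $\det(Z+D)$ is a positive combination of all the monomials $\prod_{i\in F}d_i$, the Hessian in $t$ is positive definite. The function is coercive because $\det(Z+D)\ge\prod_i(\lambda_k(Z)+d_i)$. This gives existence, uniqueness and continuity. The bound follows from $\theta\ge d_i/(\|Z\|+d_i)$.

As $t\uparrow1/\bar b$ we have $\Psi_h(t,x)\to0$, so $I_h\le I$. Taking $Z=z_0I_k$ gives $J_k\le I$. Replacing $(Z,a)$ by $(Z\oplus z_0,a\oplus0)$ gives $J_{k+1}\le J_k$.

For bounded $x$, the infimum (8) may thus be restricted to matrices with spectrum in a compact subset of $(0,\infty)$ that does not depend on $k$. For these, $h_{Z,a}(\bar b)\ge\bar b\lambda_k(Z)/(\|Z\|+\bar b)$ is bounded below. The remaining claims follow, since $I_h$ is non-decreasing and $(1/\bar b+1/h(\bar b))$-Lipschitz. ∎

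Let $H$ be a set of fixed size. Let $(\beta_j)_{j\notin H}$ be deterministic weights in $[0,\bar b]$ whose empirical measure tends to $\rho$, so that $\max_j\beta_j\to\bar b$. The *saturated model* is
$$S=\sum_{j\notin H}\beta_jG_jG_j^*,\qquad Z=(G_H^*S^{-1}G_H)^{-1},\qquad C^H=S+G_HD(Z)G_H^*.\tag{14}$$
By Woodbury's identity, $G_H^*(C^H)^{-1}G_H=(Z+D(Z))^{-1}$. So every sample of $H$ has leverage exactly $\theta$ in $C^H$. On $\mathcal A_M$, (13) gives
$$b_-M^{-2}I\preceq Z\preceq b_\infty M^2I.\tag{15}$$
In particular, $\|D(Z)\|$ and $\|C^H\|$ are bounded on $\mathcal A_M$ by constants that do not depend on $|H|$.

The next lemma is a quantitative form of the extremal ratio argument of Couillet, Pascal and Silverstein (2015).

**Lemma 3.** *Let $d\in(0,\infty)^n$ and $d'\in[0,\infty)^n$, with $C(d')\succ0$, and let $0<\varepsilon<\delta<1$. Suppose that a set $L$ satisfies*
$$\sum_{j\in L}d_jG_jG_j^*\succeq\delta C(d),\qquad d'_j\le e^\varepsilon d_j\ \ (j\in L),\qquad\ell_i(d')\le e^\varepsilon\ell_i(d)\ \ (i\notin L).$$
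*Then $C(d')\preceq e^\varepsilon(1-\varepsilon/\delta)^{-1}C(d)$.*

*Proof.* It suffices to bound $r=\max_id_i'/d_i$. If $r>e^\varepsilon$, the maximum is attained at some $i\notin L$, and $C(d')\preceq(r-\delta(r-e^\varepsilon))C(d)$. Hence
$$e^\varepsilon\ge\frac{\ell_i(d')}{\ell_i(d)}\ge\frac1{1-\delta(1-e^\varepsilon/r)}.$$
This gives $\delta(1-e^\varepsilon/r)\le\varepsilon$, which is the required bound. ∎

### 5.5. Large deviations of the saturated model

In the next two lemmas, $X$ is an $N'\times n'$ matrix with i.i.d. $\mathcal{CN}(0,1/n)$ entries, where $N'/n\to c$ and $n'/n\to1$. The matrix $B=\operatorname{diag}(\beta_j)\succeq0$ is deterministic, with empirical spectral measure tending to $\rho$. Other finite rank deformations are treated by Benaych-Georges, Guionnet and Maïda (2012) and Mergny and Potters (2022).

**Lemma 4.** *If $\|B\|\to\beta\in[\bar b,\infty)$, then for $x>0$,*
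$$\frac1n\log P\big(\lambda_1(XBX^*)\ge x\big)\to-\Phi(1/\beta,x).$$
*This holds for every $c\in(0,\infty)$ and every compactly supported $\rho\ne\delta_0$.*

*Proof.* Husson and McKenna (2024, Lemma 2.6 and Theorems 2.13 and 2.19 of the arXiv version) prove the following. Suppose the extreme eigenvalues of $B$ converge to the endpoints of ${\rm Supp}(\rho)$. Then $\lambda_1(XBX^*)$ satisfies a large deviation principle at speed $N'$. The rate is infinite below $\inf\Lambda$, and at $x\ge\inf\Lambda$ it is
$$\int_0^x{\rm Leb}\big\{y\in(0,1/(c\bar b)):\Lambda(cy)\le s\big\}\,ds .$$
By Fubini's theorem this equals $I(x)/c$. The condition on the least eigenvalue can be dropped, since appending a positive proportion of zero weights changes neither the matrix nor the rate. This proves the case $\beta=\bar b$.

In general, raise the $\lceil\varepsilon n\rceil$ largest weights to $\|B\|$. The new limiting measure $\rho_\varepsilon$ has right endpoint $\beta$, so the first case applies to it. Let $p_n$ and $p_n'$ be the old and new tail probabilities. Applying (12) to the modified columns gives
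$$p_n(x)\le p_n'(x)\le K_\delta^{\lceil\varepsilon n\rceil}\,p_n\big(x/(1+\delta)\big).$$
As $\varepsilon\to0$, the exponent for $\rho_\varepsilon$ tends to $\Phi(1/\beta,x)$ by dominated convergence. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

**Lemma 5.** *Let $\beta_j\le\bar b$, and let $h_n\to h$ uniformly on $[0,\bar b]$, all these functions being as in (7). Let $\xi\in\mathbb C^{n'}$ be independent of $X$, with independent $\mathcal{CN}(0,h_n(\beta_j)/n)$ entries. Then for $x>0$,*
$$\frac1n\log P\big(\lambda_1(B^{1/2}X^*XB^{1/2}+\xi\xi^*)\ge x\big)\to-I_h(x).$$

*Proof.* If $\|\xi\|^2\ge x$, the event occurs, and we set $\hat t=0$. Otherwise it is equivalent to $\lambda_1(X\tilde BX^*)\ge x$, where
$$\tilde B=B^{1/2}(I-\xi\xi^*/x)^{-1}B^{1/2},$$
and we set $\hat t=1/\|\tilde B\|$. For $0<t<1/\bar b$,
$$\hat t\le t\iff\sum_j\frac{|\xi_j|^2}{1-t\beta_j}\ge x .$$

The sum is $\frac1n\sum_j\alpha_je_j$, with independent standard exponentials $e_j$ and $\alpha_j=h_n(\beta_j)/(1-t\beta_j)$. The empirical measure of the $\alpha_j$ converges, and $\max_j\alpha_j\to\bar\alpha=h(\bar b)/(1-t\bar b)$. Hence
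$$P(\hat t\le t)=e^{-n\Psi_h(t,x)+o(n)}.\tag{16}$$
This is the classical estimate for weighted exponential sums (see Bercu, Gamboa and Rouault, 1997). The upper bound is Chernoff's. For the lower bound, tilt all terms but the one with largest $\alpha_j$ by a parameter $s<1/\bar\alpha$. If no such tilt has mean above $x$, let the remaining term supply the deficit, at cost $1/\bar\alpha$ per unit, and let $s\uparrow1/\bar\alpha$.

Now $\tilde B-B$ is nonnegative of rank at most one, so the eigenvalues of $B$ and $\tilde B$ interlace. The conditional probability of the event given $\xi$ is non-decreasing in these eigenvalues. Compare with $B$ modified by one weight $1/t$. By Lemma 4, the conditional probability is at least $e^{-n\Phi(t,x)+o(n)}$ on $\{\hat t\le t\}$, and at most $e^{-n\Phi(t,x)+o(n)}$ on $\{\hat t>t\}$. Together with (16), the first bound gives the lower limit $-I_h(x)$.

For the upper limit, take $0=t_0<\dots<t_p=1/\bar b$ with mesh at most $\delta$, and cut the range of $\hat t$ at $t_1,\dots,t_{p-1}$. For $l\le p-2$, the piece ending at $t_{l+1}$ has exponent at least $\Phi(t_l,x)+\Psi_h(t_{l+1},x)$. The last piece has exponent at least $\Phi(t_{p-1},x)$. Since $\Phi$ is $x$-Lipschitz in $t$ and $I_h\le I$, all of these are at least $I_h(x)-\delta x$. ∎

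**Proposition 2.** *For the model (14) with $|H|=k$, and for $x>0$,*
$$\frac1n\log P\big(\lambda_1(C^H)\ge x\big)\to-J_k(x).$$

*Proof. Step 1: a change of measure.* Let $a_n$ be a median of $\log\det S$. We claim that
$$\log\mathrm E(\det S)^p=pa_n+o(n)\qquad\text{for every fixed }p\in\mathbb R.\tag{17}$$

We have $b_-G_FG_F^*\preceq S\preceq b_\infty GG^*$ for a deterministic set $F$ with $|F|\ge(1+\varepsilon_0)N$. Both $\det(nG_FG_F^*)$ and $\det(nGG^*)$ are products of $N$ independent Gamma variables with parameters in $[\varepsilon_0N,n]$. So $\mathrm E(\det S)^p\le e^{K_pn}$ for every $p$, and $a_n=O(n)$.

The function $\sum_i\log\max(\lambda_i(S),b_-/M)$ is $O(\sqrt n)$-Lipschitz in $G$ for the Frobenius norm. By (13), it equals $\log\det S$ on $\mathcal A_M$. Thus (11) and Lemma 1 give $P(|\log\det S-a_n|>\delta n)\le e^{-An}$ for all $\delta,A>0$. With the moment bounds and the Cauchy–Schwarz inequality, this proves (17).

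Define
$$d\tilde P=\frac{(\det S)^{-k}}{\mathrm E(\det S)^{-k}}\,dP .$$
By Hölder's inequality and (17), for every $p>1$ and uniformly over events $\mathcal F$,
$$\tilde P(\mathcal F)\le e^{o(n)}P(\mathcal F)^{1-1/p},\qquad P(\mathcal F)\le e^{o(n)}\tilde P(\mathcal F)^{1-1/p}.$$
So $P$ and $\tilde P$ give the same exponents, and we work under $\tilde P$.

*Step 2: the law of $Z$.* Put $Y=S^{-1/2}G_H$, so that $Y^*Y=Z^{-1}$. Under $P$, given $(G_j)_{j\notin H}$, the density of $Y$ is a constant times $(\det S)^ke^{-n\operatorname{tr}Y^*SY}$. Under $\tilde P$ the determinant cancels, and the joint density of $Y$ and $(G_j)_{j\notin H}$ is proportional to
$$\exp\Big(-n\sum_{j\notin H}G_j^*(I_N+\beta_jYY^*)G_j\Big).$$
Given $Y$, the $G_j$ with $j\notin H$ are therefore independent, with laws $\mathcal{CN}(0,\frac1n(I_N+\beta_jYY^*)^{-1})$. The matrix $Q=Z^{-1}$ has density proportional to
$$(\det Q)^{N-k}\prod_{j\notin H}\det(I_k+\beta_jQ)^{-1}.$$
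By (15) and Lemma 1, for each $A$ the matrix $Z$ lies in a fixed compact set of positive definite matrices, outside probability $e^{-An}$. Since $\min f=0$, the normalized density is $e^{-n\operatorname{tr}f(Z)+o(n)}$, uniformly on such sets.

*Step 3: the conditional model.* Let $T=I_N+YD(Z)Y^*$. Then $C^H=S^{1/2}TS^{1/2}$ has the same nonzero eigenvalues as $V^*V$, where $V$ has columns $\sqrt{\beta_j}\,T^{1/2}G_j$, $j\notin H$.

Condition on $Y$. The covariance of each column preserves the range of $Y$ and equals $\frac{\beta_j}nI$ on its orthogonal complement. In an adapted orthonormal basis, $N-k$ rows of $V$ thus form a matrix $XB^{1/2}$, independent of the other $k$ rows.

Let $e$ be a unit vector in the range of $Y$, and write $T^{1/2}e=Ya$. We have
$$Y^*(I_N+bYY^*)^{-1}Y=(Z+bI_k)^{-1},\qquad Y^*T^{-1}Y=(Z+D(Z))^{-1}.$$
So $a^*(Z+D(Z))^{-1}a=1$, and $V^*e$ has independent $\mathcal{CN}(0,h_{Z,a}(\beta_j)/n)$ entries. Every direction $a$ arises in this way.

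Lemma 5 applies along every convergent sequence of pairs $(Z,a)$. Its convergence is therefore uniform on compact sets of such pairs, and its limit is continuous in $(Z,a)$. Apply (12) to the $k$ special rows and integrate over $Z$ using Step 2. The lower limit is at least $-J_k(x)$, and the upper limit is at most $-\min\{A,J_k(x/(1+\delta))\}$. Let $A\to\infty$ and $\delta\to0$. ∎

### 5.6. Proof of Theorem 1

*Upper bound.* Fix $A$, then $\varepsilon$, and work on $\mathcal E(A,\varepsilon)$. There is a set $H$, of a fixed size $k'$, containing the exceptional indices and those with $\tau_i>\sup{\rm Supp}(\nu)$. Form (14) with $\beta_j=b_j$, and write $C^H=C(d)$.

By (13) and (15), $S\succeq\delta C^H$, where $\delta>0$ depends on $M$ but not on $\varepsilon$. For $i\in H$, $\ell_i(\hat d)\le\theta_n\le e^\varepsilon\ell_i(d)$. Lemma 3, with $d'=\hat d$ and $L=H^c$, gives $\hat C_N\preceq r_\varepsilon C^H$, where $r_\varepsilon\to1$ as $\varepsilon\to0$.

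There are at most $n^{k'}$ possible sets $H$. Proposition 2, applied to the worst deterministic choice for each $n$, yields
$$\limsup_n\frac1n\log P(\hat\lambda_1\ge x)\le-\min\{A,J(x/r_\varepsilon)\}.$$
Let $\varepsilon\to0$ and then $A\to\infty$.

*Lower bound.* Let $H$ index the $m$ impulses. Sort the numbers $\min(b_j,\bar b)$, $j\notin H$, and cut the list into consecutive blocks of sizes between $\sqrt n$ and $3\sqrt n$. Let $\beta_j$ be the minimum over the block of $j$. Then $\beta_j\le b_j$, and the empirical measure of the $\beta_j$ still tends to $\rho$. Form (14) with these weights.

Fix $x'>x$ and $A>J_m(x')$, and take $M$ from Proposition 1. By Proposition 2, the event
$$\mathcal B=\{\lambda_1(C^H)\ge x',\ \|G\|^2\le M\}$$
has probability $e^{-nJ_m(x')+o(n)}$. Let $q_0$ be a top unit eigenvector, chosen as a measurable function of $C^H$. For $i\in H$, let $q_i=(C^H)^{-1}G_i$.

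Multiply each block of columns of $G$ on the right by an independent Haar unitary matrix. This preserves the law of $G$, the event $\mathcal B$, and the vectors $q\in\{q_0\}\cup\{q_i\}_{i\in H}$. Within a block, the vector $(q^*G_j)_j$ becomes uniform on a sphere of radius at most $\sqrt M\|q\|$, in dimension at least $\sqrt n$. Hence, with conditional probability tending to one given $\mathcal B$,
$$\max_{j\notin H}|q^*G_j|\le n^{-1/8}\|q\|\quad\text{for all these }q.\tag{18}$$
The intersection of $\mathcal B$, (18) and $\mathcal E(A,\varepsilon)$ therefore still has probability $e^{-nJ_m(x')+o(n)}$. We show that $\hat\lambda_1\ge x$ on it, if $\varepsilon$ is small.

In $C^H$, set to zero the weights of the exceptional indices outside $H$. This gives weights $d'$ with $C(d')=C^H-\Delta$, where $\Delta$ has at most $k$ terms. By (13), $C(d')\succeq(b_-/M)I_N$, so the $q_i$ are bounded. By (18), $\|\Delta q\|=o(1)$ for all the vectors $q$. Consequently $\lambda_1(C(d'))\ge x'-o(1)$, and for $i\in H$,
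$$\ell_i(d')=\theta+d'_i\,G_i^*C(d')^{-1}\Delta q_i=\theta+o(1).$$
For the same indices, $\ell_i(\hat d)\ge c_n\phi(\tau_i/M)\to\theta$.

For $j\notin H$ we have $d'_j\le e^\varepsilon\hat d_j$. By (13) and Proposition 1(b), $\sum_{j\notin H}\hat d_jG_jG_j^*\succeq\delta\hat C_N$, with $\delta$ independent of $\varepsilon\le1$. Lemma 3, with $d=\hat d$ and $L=H^c$, gives $C(d')\preceq r_\varepsilon\hat C_N$ with $r_\varepsilon\to1$. Thus $\hat\lambda_1\ge x$ for small $\varepsilon$.

Letting $x'\downarrow x$ gives the lower limit $-J_m(x)$. If there are $m$ impulses for every $m$, the two bounds match. ∎

### 5.7. Proof of Theorem 2

The first assertions are contained in Lemma 2.

*Items 0 and 1.* Let $h_0(b)=b(z_0+b_\infty)/(z_0+b)$. By Lemma 2,
$$h_{Z,a}(b)\le\frac{b\,\|Z\|}{(1-\theta)(\lambda_k(Z)+b)}.$$
Since $z_0/(1-\theta)=z_0+b_\infty$, for each $\eta>0$ there is $\delta>0$, independent of $k$, such that
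$$\operatorname{tr}f(Z)\le\delta\implies h_{Z,a}\le(1+\eta)h_0 .\tag{19}$$
Partial fractions and (2) give, for $0<t<1/b_\infty$,
$$\Lambda_0(t):=\int\frac{h_0(b)}{1-tb}\,\rho(db)=\frac{tz_0+tb_\infty}{tz_0+1}\,\Lambda(t)<\Lambda(t).$$

Take $t_1<1/b_\infty$ and $x_1>\Lambda_0(t_1)$, and choose $\eta$ with $(1+\eta)\Lambda_0(t_1)<x_1$. Differentiating at $s=0$ in (7) shows that $\Psi_{(1+\eta)h_0}(t_1,x_1)>0$. Moreover, $\Psi_h(t,x)$ is non-increasing in $h$ and $t$ and non-decreasing in $x$. Split the infimum in (7)–(8) according to whether $\operatorname{tr}f(Z)$ is small and whether $t\le t_1$. We obtain $\delta'>0$ such that
$$J(x)\ge\min\{\delta',\Phi(t_1,x)\}\qquad(x\ge x_1).\tag{20}$$

For Item 0, take $x_1=x$ and $t_1$ with $\Lambda(t_1)<x$. To compare with $S^+$, note that $\Lambda(t)\le c/t+b_\infty/(1-tb_\infty)$, and that the minimum of the right side is $S^+$.

The hypothesis of Item 1 says that $\Lambda'$ is positive just below $1/b_\infty$. The strictly convex function $\Lambda$ therefore attains its minimum $S_\mu^+$ at some $t_0<1/b_\infty$. Choose $t_1\in(t_0,1/b_\infty)$ with $\Lambda_0(t_1)<S_\mu^+$, and take $x_1=S_\mu^+$. For $x\le\Lambda(t_1)$ we have $\Phi(t_1,x)=I(x)$. As $I$ is continuous and vanishes up to $S_\mu^+$, (20) gives $J=I$ on a larger interval.

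To check the sufficient condition, put $\ell=b/(z_0+b)$, which has mean $c$ by (2). Then $b/(b_\infty-b)=(1-\theta)\ell/(\theta-\ell)$. By Jensen's inequality, the integral in Item 1 is at least $((1-\theta)c/(\theta-c))^2$, and it is infinite in case (T). This exceeds $c$ when $\theta<\sqrt c$.

*Item 3.* Relabel so that $\hat b_1\ge\dots\ge\hat b_n$, and let $s=\|W\|^2$. Applying (10) to a top eigenvector gives $\hat\lambda_1\le j\theta_n\hat\lambda_1+\hat b_{j+1}s$, that is,
$$\hat b_{j+1}\,s\ge(1-j\theta_n)\hat\lambda_1 .\tag{21}$$
Under the hypothesis of Item 3, $\hat b_{j+1}$ is bounded, since $\hat b_i\le u(0)\tau_i$. So $\hat\lambda_1\ge x$ forces $s$ to exceed a fixed multiple of $x$, and (11) concludes.

*Item 2, upper bound on the probability.* The constants $K_1,K_2,\dots$ below depend only on $(c,u,\nu)$. Let $x\ge1$ and $A>c\kappa\log x$. Work on $\mathcal E(A,\log2)\cap\{\hat\lambda_1\ge x\}$, taking $k>\kappa$. Let $F\subset H$ index the $\kappa$ and the $k$ largest weights. By (21), $\hat b_i\ge\theta x/(2s)$ on $F$. Outside $H$, $\hat b_i\le2b_\infty$.

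Let $V$ have columns $\hat b_i^{1/2}W_i$, $i\in H$, and set
$$O=\frac{V^*V}{2b_\infty s},\qquad\Pi=O(I_k+O)^{-1}=V^*(2b_\infty sI_N+VV^*)^{-1}V\preceq V^*\hat C_N^{-1}V .$$
By (9), the eigenvalues $p_1,\dots,p_\kappa$ of $\Pi_{FF}$ have sum at most $\kappa\theta_n\le1+o(1)$. They are bounded away from $1$, because $\|O\|\le M/(2b_\infty)$. Since $O^{-1}=\Pi^{-1}-I_k$ and $(\Pi^{-1})_{FF}\succeq(\Pi_{FF})^{-1}$,
$$\det(O^{-1})_{FF}\ge\prod_{j=1}^\kappa\frac{1-p_j}{p_j}\ge\min(1-\theta_n,2^{-\kappa}).$$
The last step is immediate for $\kappa=1$. For $\kappa\ge2$, we have $1-p_j\ge p_{j+1}-o(1)$ with cyclic indices, and hence $2(1-p_j)\ge p_{j+1}$.

In terms of the Gram matrix of unit vectors $\Gamma=W_H^*W_H/c_n$, this gives
$$U:=\det(\Gamma^{-1})_{FF}=\det(O^{-1})_{FF}\prod_{i\in F}\frac{c_n\hat b_i}{2b_\infty s}\ge\Big(\frac x{K_1s^2}\Big)^\kappa .\tag{22}$$

Now fix deterministic sets $F\subset H$. The quantity $U^{-1}$ is the ratio of the Gram determinants indexed by $H$ and by $H\setminus F$. By Gram–Schmidt, it is a product of independent Beta$(N-j,j)$ variables, $k-\kappa\le j<k$, and it is independent of $W_{F^c}$. The moment of order $-(N-k)$ of such a variable is $\mathrm B(k-j,j)/\mathrm B(N-j,j)\le N^k$.

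Also $s\le\|W_{F^c}\|^2+\kappa$, and (11) gives $\mathrm E(\|W\|^2+\kappa)^{2\kappa N}\le K_2^N$. Markov's inequality at order $N-k$, with a union bound over $F$ and $H$, yields
$$\limsup_n\frac1n\log P(\hat\lambda_1\ge x)\le-c\kappa\log x+K_3 .\tag{23}$$

*Item 2, lower bound on the probability.* Let $F$ now index $\kappa+1$ impulses, with $1\in F$. Let $M_0$ be given by Lemma 1 for $A=1$. For $\eta\in(0,1]$, let $\mathcal B$ be the intersection of the following two independent events:

- the squared sine of the angle between $W_i$ and the line $\mathbb CW_1$ is at most $\eta$, for all $i\in F$;
- $s_{\min}(W_L)^2\ge1/M_0$ for all $L\subset F^c$ with $|L|\ge(1+\varepsilon_0)N$.

The first has probability $\eta^{\kappa(N-1)}$, and the second at least $\frac12$. For $A$ large, $\mathcal B\cap\mathcal E(A,\log2)$ has probability at least $\eta^{\kappa N}/4$.

On this event, $\hat\lambda_N\ge b_-/(2M_0)$, as in (13). Let $V$ have columns $\hat b_i^{1/2}W_i$, $i\in F$. Each has squared norm at most $\hat\lambda_1$, and $V^*\hat C_N^{-1}V\preceq I$. On the hyperplane $\{a:W_1^*Va=0\}$, $V$ acts only through the components of its columns orthogonal to $W_1$. Hence
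$$(\kappa+1)\theta-o(1)\le\operatorname{tr}V^*\hat C_N^{-1}V\le1+\kappa\eta\hat\lambda_1/\hat\lambda_N .$$
Since $(\kappa+1)\theta>1$, we get $\hat\lambda_1\ge1/(K_4\eta)$, with $K_4\ge1$. Choosing $\eta=1/(K_4x)$ gives
$$\liminf_n\frac1n\log P(\hat\lambda_1\ge x)\ge-c\kappa\log(K_4x).\tag{24}$$

It remains to transfer these bounds to $J$, which depends only on $(c,u,\nu)$. For every $m$, Assumption 1 can be met with $m$ impulses. Theorem 1 and (23) then give $J_m(x)\ge c\kappa\log x-K_3$ for every $m$. Theorem 1 and (24) give $J(x)\le c\kappa\log(K_4x)$. ∎

### 5.8. Proof of Corollary 1

Here $\rho=\delta_1$ and $z_0=(1-c)/c$, which gives the expression of $f$. Take $B=I$ and $h(1)=\sigma$ in Lemma 5. Up to the factor $c_n$, the matrix $X^*X+\xi\xi^*$ is that of Lemma 4 with $N$ and $n$ exchanged, ratio $1/c$, and weights $(\sigma,1,\dots,1)$. Comparing the two lemmas gives
$$I_h(x)=\int_0^{1/\max(\sigma,1)}\Big(x-\frac1t-\frac c{1-t}\Big)_+dt .$$
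The case $\sigma=1$ is $I(x)$. The maximum of $h_{Z,a}(1)$ over $a$ is the top eigenvalue of $(Z+I_k)^{-1}(Z+D(Z))$, and the formula for $J$ follows. Equivalently,
$$I(x)-J(x)=\sup_{k,Z}\{F_Z(x)-\operatorname{tr}f(Z)\},\qquad F_Z(x)=\int_{1/\sigma(Z)}^1\Big(x-\frac1t-\frac c{1-t}\Big)_+dt .$$
So $I-J$ is convex and non-decreasing. Its zero set is an interval $(0,x_*]$. Item 1 of Theorem 2 gives $x_*>(1+\sqrt c)^2$, and Item 2 gives $x_*<\infty$.

Let $x\in(x_*,x_*+1)$, and choose $Z$ with $F_Z(x)>\operatorname{tr}f(Z)$. Since $F_Z(x)>0$, we have $1-1/\sigma(Z)>c/(x_*+1)$. As $h_0(1)=1$, (19) gives $\operatorname{tr}f(Z)\ge\delta$ for some $\delta>0$ independent of $x$. The function $F_Z$ is convex with $F_Z(0)=0$, so for $x'>x$,
$$I(x')-J(x')\ge F_Z(x')-F_Z(x)\ge\frac{x'-x}{x}F_Z(x)\ge\delta\,\frac{x'-x}x .$$
Letting $x\downarrow x_*$ shows that the right derivative of $I-J$ at $x_*$ is at least $\delta/x_*$. Since $I$ is differentiable, $J$ is not differentiable at $x_*$. ∎
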